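# On optimal contractions for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraikaew and Saejung solved split variational inequality problems by exploiting the quasi-nonexpansiveness of the extragradient operator. For a $\mu$-strongly monotone, $\kappa$-Lipschitz operator $f$, it takes $O(\kappa/\mu)$ extragradient steps to halve the distance to the solution. We ask whether the distance between two arbitrary points can be halved as cheaply. We prove that, in an infinite-dimensional separable Hilbert space, every deterministic Borel scheme that evaluates $f$ at most $k$ times and fixes the solution has worst-case Lipschitz constant at least $(1-\mu^2/\kappa^2)^{k/2}$. This value is attained by $k$ forward steps, so a contraction with coefficient $1/2$ costs on the order of $\kappa^2/\mu^2$ evaluations. We derive consequences for split variational inequalities and for merely monotone operators, and show that the bound can fail in a fixed finite dimension.

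*Keywords:* Contraction; Quasi-nonexpansive operator; Extragradient method; Split variational inequality problem; Oracle complexity

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$ and let $f:\mathcal H\to\mathcal H$. We write
$$\mathrm{VIP}(C,f):=\{p\in C:\langle f(p),y-p\rangle\ge0\text{ for all }y\in C\}.$$
For $0\le\mu\le\kappa$, let $\mathcal F(\mu,\kappa)$ be the class of operators $f$ satisfying
$$\langle f(x)-f(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|f(x)-f(y)\|\le\kappa\|x-y\|\qquad(x,y\in\mathcal H).$$
If $\mu>0$, the forward step $P_C(I-\mu\kappa^{-2}f)$, which goes back to Zarantonello [15], is a contraction with coefficient
$$q:=\sqrt{1-\mu^2/\kappa^2}.$$
If $\mu=0$, forward steps may diverge. In their work on split problems, Kraikaew and Saejung therefore used the operator behind Korpelevich's extragradient method [9].

**Theorem 1.1.** (See [10, Lemma 4.3].) *If $f\in\mathcal F(0,\kappa)$, $\mathrm{VIP}(C,f)\ne\emptyset$ and $\lambda\in\,]0,1/\kappa[$, then $S:=P_C(I-\lambda fP_C(I-\lambda f))$ is strongly quasi-nonexpansive and $\mathrm{Fix}(S)=\mathrm{VIP}(C,f)$.*

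The operator $S$ is also much faster than the forward step when $\mu/\kappa$ is small and positive. It halves the distance to the solution in $O(\kappa/\mu)$ steps (see [14] and Lemma 2.4), whereas the coefficient $q$ calls for on the order of $\kappa^2/\mu^2$ steps. But this estimate, like Theorem 1.1, compares a point only with the solution. It is natural to ask what it costs to remove the word "quasi": *what is the best contraction that can be built from $k$ evaluations of $f$?*

Earlier results on Lipschitz constants concern methods of a prescribed form. Gorbunov, Loizou and Gidel [5] showed that $S$ need not be nonexpansive. The contractivity of Runge–Kutta methods with fixed coefficients was studied by Burrage and Butcher [1], Dahlquist and Jeltsch [3], and Sanz-Serna and Zygalakis [13]. Lower bounds for general algorithms, such as those in [8,12], concern the distance to the solution or the residual. Since $S$ is fast, bounds of that kind cannot show that more than $O(\kappa/\mu)$ evaluations are needed. Guille-Escuret et al. [7] found $q^k$ to be the optimal convergence rate for gradients that satisfy the two inequalities above only relative to the solution, but on $\mathcal F(\mu,\kappa)$ the operator $S$ beats that rate.

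In this paper we show that, in infinite dimensions, the answer is exactly $q^k$ for deterministic Borel schemes that fix the solution. The scheme may be nonlinear, adaptive and discontinuous, and it may use coordinates, anchors and all previous values of $f$. The proof extracts from any such scheme a polynomial resembling the nonautonomous stability function of a Runge–Kutta method [1]. It combines the resisting oracle of Nemirovsky and Yudin [12] with concentration of measure, used in the Ramsey-type manner of Gromov and Milman [6].

## 2. Definitions and preliminaries

All Hilbert spaces are real and separable. Throughout, $\kappa>0$ and the integer $k\ge1$ are fixed, and
$$D_\nu:=\{z\in\mathbb C:\operatorname{Re}z\ge\nu,\ |z|\le\kappa\}.$$
A polynomial is *multi-affine* if it has degree at most one in each variable.

**Definition 2.1.** A *$k$-evaluation scheme* on $\mathcal H$ is a list of Borel maps $Y_j:\mathcal H^j\to\mathcal H$, $1\le j\le k+1$. Given $f:\mathcal H\to\mathcal H$ and $x\in\mathcal H$, it computes
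$$y_j=Y_j\big(x,f(y_1),\dots,f(y_{j-1})\big)\quad(1\le j\le k+1),\qquad T_fx:=y_{k+1}.$$

Procedures that stop earlier are included by adding unused evaluations. For an iterative method, with or without memory, $T_f$ may be the map from the starting point to the point produced after $k$ evaluations.

**Definition 2.2.** Let $\mathbb B$ be a closed ball of positive radius, or the whole space. On $\mathbb B$, a scheme satisfies:

- $\mathrm{Lip}(\nu,\Lambda)$ if $T_f$ is $\Lambda$-Lipschitz on $\mathbb B$ for every $f\in\mathcal F(\nu,\kappa)$ that has a zero in $\mathbb B$;
- $\mathrm{Quasi}(\mu,\theta)$ if $\|T_fx-p\|\le\theta\|x-p\|$ whenever $f\in\mathcal F(\mu,\kappa)$, $x,p\in\mathbb B$ and $f(p)=0$.

**Lemma 2.3.** *Suppose that a $k$-evaluation scheme on $\mathcal H$ satisfies $\mathrm{Lip}(\nu,\Lambda)$ and $\mathrm{Quasi}(\mu,\theta)$ on $\mathbb B$. Then, for every finite $N\le\dim\mathcal H$, some $k$-evaluation scheme on $\mathbb R^N$ satisfies both on $\{\|x\|\le2\}$.*

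**Proof.** The substitution $f\mapsto t^{-1}f(b+t\,\cdot)$ preserves the classes, so we may assume that $\mathbb B=\{\|x\|\le2\}$. Let $P$ be the projection onto an $N$-dimensional subspace $X$. If $g:X\to X$ belongs to one of the classes, then $f:=gP+\kappa(I-P)$ belongs to the same class and has the same zeros. A value of $f$ costs one value of $g$, so $g\mapsto PT_f|_X$ is the required scheme. $\square$

The following estimates are standard.

**Lemma 2.4.** *Let $f\in\mathcal F(\mu,\kappa)$, $\lambda\in\,]0,1/\kappa[$ and $S_\lambda:=I-\lambda f(I-\lambda f)$. Then $S_\lambda$ is $(1+5\lambda^2\kappa^2)^{1/2}$-Lipschitz. If $f(p)=0$, then*
$$\|S_\lambda x-p\|^2\le\Big(1-\frac{ab}{a+b}\Big)\|x-p\|^2,\qquad a:=2\lambda\mu,\quad b:=1-\lambda^2\kappa^2 .$$

**Proof.** Put $y=x-\lambda f(x)$ and $y'=x'-\lambda f(x')$, and let $m_1=f(x)-f(x')$ and $m_2=f(y)-f(y')$. Monotonicity gives
$$\|S_\lambda x-S_\lambda x'\|^2\le\|x-x'\|^2-2\lambda^2\langle m_1,m_2\rangle+\lambda^2\|m_2\|^2.$$
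Since $\|m_1\|\le\kappa\|x-x'\|$ and $\|m_2\|\le\sqrt2\,\kappa\|x-x'\|$, the first claim follows. Next,
$$\begin{aligned}\|S_\lambda x-p\|^2&=\|x-p\|^2-2\lambda\langle f(y),y-p\rangle+\lambda^2\|f(y)-f(x)\|^2-\|x-y\|^2\\&\le\|x-p\|^2-a\|y-p\|^2-b\|x-y\|^2 .\end{aligned}$$
Now use $a\|u\|^2+b\|v\|^2\ge\frac{ab}{a+b}\|u+v\|^2$. $\square$

In particular, for $\mu>0$,
$$\|S_{1/(2\kappa)}x-p\|^2\le\Big(1-\frac{3\mu}{7\kappa}\Big)\|x-p\|^2. \tag{1}$$

We also need concentration of measure in the following form.

**Theorem 2.5.** (See [6] and [11, Section 6].) *Let $\alpha,\eta>0$. For all sufficiently large $n$, any two Borel subsets of $SO(n)$ of normalized Haar measure at least $\alpha$ are at Hilbert–Schmidt distance less than $\eta$.*

## 3. Main results

**Theorem 3.1.** *Let $0<\mu<\kappa$ and $0\le\Lambda<q^k$. There is an integer $N_0$, depending only on $k,\mu,\kappa,\Lambda$, with the following property. If $N_0\le\dim\mathcal H\le\infty$, then for every $\mathbb B$ and every $k$-evaluation scheme there is an $f\in\mathcal F(\mu,\kappa)$ with a zero $p\in\mathbb B$ such that*
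$$T_fp\ne p\qquad\text{or}\qquad T_f\text{ is not }\Lambda\text{-Lipschitz on }\mathbb B .$$
*On the other hand, $(I-\mu\kappa^{-2}f)^k$ fixes the zero of $f$ and is $q^k$-Lipschitz for every $f\in\mathcal F(\mu,\kappa)$.*

Thus, in infinite dimensions, a contraction with coefficient $1/2$ that fixes the solution can be guaranteed if and only if
$$k\ge\frac{\log4}{-\log(1-\mu^2/\kappa^2)}\sim\frac{\kappa^2}{\mu^2}\log 4\qquad(\mu/\kappa\to0).$$
By (1), the distance to the solution is halved with $2\lceil4\kappa/\mu\rceil$ evaluations.

The theorem rests on the next proposition.

**Proposition 3.2.** *Let $0\le\nu\le\mu<c<\kappa$. Suppose that, for infinitely many $N$, some $k$-evaluation scheme on $\mathbb R^N$ satisfies $\mathrm{Lip}(\nu,\Lambda)$ and $\mathrm{Quasi}(\mu,\theta)$ on $\{\|x\|\le2\}$. Then there is a multi-affine polynomial $R$ in $k$ complex variables such that*
$$R(0,\dots,0)=1,\qquad|R(c,\dots,c)|\le\theta,\qquad|R|\le\Lambda\ \text{ on }D_\nu^k .$$

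We need two lemmas. Let $0<\sigma\le\min\{c-\nu,\kappa-c\}$. We say that a self-map $h$ of a Euclidean space has *$\nu$-margin $\sigma$* if $cI+h\in\mathcal F(\nu+\sigma,\kappa-\sigma)$. It is *$\nu$-admissible* if it has a positive $\nu$-margin. The following facts are elementary.

- A Lipschitz map has margin $\sigma$ if and only if its derivative does at almost every point.
- If $h$ has margin $\sigma$, then so do $th$ for $t\in[0,1]$ and $JhJ^*$ for a linear isometry $J$.
- Adding a $\sigma'$-Lipschitz map lowers the margin by at most $\sigma'$.

**Lemma 3.3.** *Let $h$ be $\nu$-admissible and let $\Sigma$ be a finite set. There is a $\nu$-admissible map $\tilde h$ with bounded support that equals the constant $h(s)$ on a neighborhood of each $s\in\Sigma$.*

**Proof.** The map $h$ is $2\kappa$-Lipschitz. For $\eta>0$, let $\psi(t)$ equal $0$ on $[0,e^{-1/\eta}]$, $1+\eta\log t$ on $[e^{-1/\eta},1]$, and $1$ on $[1,\infty[$. Then $t|\psi'(t)|\le\eta$ almost everywhere.

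On disjoint balls of radius $\varrho$ about the points $s\in\Sigma$, replace $h$ by
$$h(s)+\psi(\|y-s\|/\varrho)\,(h(y)-h(s)).$$
Then multiply by $1-\psi(\|y\|/t)$. Here $t$ is so large that this factor equals $1$ on those balls and $\|h(y)\|\le3\kappa\|y\|$ wherever it differs from $1$. Almost everywhere, the new derivative is $\tau Dh$, with $\tau\in[0,1]$, plus a term of norm at most $3\kappa\eta$. It suffices to take $\eta$ small. $\square$

For a Euclidean space $V$, we give the set of linear isometries $V\to\mathbb R^N$ its uniform probability $\mathbb P_N$.

**Lemma 3.4.** *Let $G$ be an orthogonal transformation of $V$ and let $\alpha,\eta>0$. For all large $N$, every Borel set $\mathcal A$ with $\mathbb P_N(\mathcal A)\ge\alpha$ contains isometries $J,J'$ such that*
$$\|J'-JG\|\le\eta\qquad\text{and}\qquad J'=J\ \text{ on }\mathrm{Fix}(G).$$

**Proof.** Put $F=\mathrm{Fix}(G)$. By Fubini's theorem, for some value of $J|_F$ the conditional probability of $\mathcal A$ is at least $\alpha$. The corresponding fiber consists of the isometries $F^\perp\to(JF)^\perp$, with their uniform probability. The map $J\mapsto JG$ preserves this fiber and its probability. The fiber is also the image of $SO(N-\dim F)$ under a nonexpansive measure-preserving map. Apply Theorem 2.5 to the preimages of $\mathcal A$ and $\mathcal AG$. $\square$

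**Proof of Proposition 3.2.** Let $V_0$ be a Euclidean space with orthonormal basis $p,\xi,e_1,\dots,e_k$, and let $V=V_0\oplus\mathbb C$, where $\mathbb C$ is regarded as a Euclidean plane. Fix $\delta>0$ with $\delta\sqrt k<\min\{c-\mu,\kappa-c\}$. Fix $r\in\,]0,1]$ and put $x=p+r\xi$. Below, $N$ runs through the given dimensions larger than $\dim V$, and $Y_j$ refers to the scheme on $\mathbb R^N$.

*Step 1: a limiting run.* We choose vectors $h_1,\dots,h_k\in V_0$ one at a time. Once $h_1,\dots,h_{j-1}$ are known, define for each isometry $J:V\to\mathbb R^N$
$$y_j(J):=Y_j\big(Jx,\ cy_1(J)+Jh_1,\ \dots,\ cy_{j-1}(J)+Jh_{j-1}\big).$$
Let $Z$ be the one-point compactification of $\{(u,t)\in V\times\mathbb R:\|u\|\le t\}$, and put
$$\pi_j(J):=\big(J^*y_j(J),\|y_j(J)\|\big)\in Z.$$
Call $(\omega_1,\dots,\omega_j)\in Z^j$ *essential* if each of its neighborhoods $\mathcal O$ satisfies
$$\limsup_{N}\mathbb P_N\{(\pi_1,\dots,\pi_j)\in\mathcal O\}>0 .$$
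The space $Z$ is compact and the left side is finitely subadditive in $\mathcal O$. Hence every essential tuple of length $j-1$, including the empty one, extends to an essential tuple of length $j$. Choose such an extension $\omega_j$. Call $j$ *far* if $\omega_j=\infty$, and otherwise write $\omega_j=(w_j,t_j)$.

If $j$ is not far, then
$$w_j\in L_{j-1}:=\operatorname{span}\{x,h_1,\dots,h_{j-1}\}. \tag{2}$$
Indeed, $y_j(J)$ depends only on $J|_{L_{j-1}}$. Given this restriction, for a unit vector $e\perp L_{j-1}$ the vector $Je$ is uniform on the unit sphere of $(JL_{j-1})^\perp$. So, for every $\gamma>0$,
$$\mathbb P_N\{\|y_j\|\le t_j+1,\ |\langle y_j,Je\rangle|\ge\gamma\}\le\frac{(t_j+1)^2}{\gamma^2(N-\dim V)}\to0 .$$
This forces $\langle w_j,e\rangle=0$.

For $j\le k$ we now choose $h_j$, building an index set $E$ along the way.

- If $j$ is far, put $h_j=0$.
- If $w_j=w_i$ for an earlier index $i\in E$, put $h_j=h_i$.
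- Otherwise add $j$ to $E$ and put
$$d_j(y):=\operatorname{dist}\big(y,\{p\}\cup\{w_i:i\in E,\ i<j\}\big),\qquad h_j:=-cp+\delta\sum_{i\in E,\ i\le j}d_i(w_j)e_i .$$

By induction, the vectors $p$, $x$, $h_j$ $(j\in E)$ are linearly independent. Indeed, independence before stage $j$ gives $p\notin L_{j-1}$. So $w_j\ne p$ by (2), and $h_j$ has the nonzero component $\delta d_j(w_j)$ along the new direction $e_j$.

We end with an essential tuple $(\omega_1,\dots,\omega_{k+1})$. The map
$$h(y):=-cp+\delta\sum_{i\in E}d_i(y)e_i$$
is $\delta\sqrt k$-Lipschitz, hence $\mu$-admissible. It satisfies $h(p)=-cp$ and $h(w_j)=h_j$ for $j\in E$. Let $\tilde h$ be the $\mu$-admissible map given by Lemma 3.3 for $\Sigma=\{p\}\cup\{w_j:j\in E\}$.

*Step 2: realizing one run.* Let $\eta>0$, and let $B>1$ exceed all the $t_j$. Let $\mathcal A_N(\eta,B)$ be the set of $J$ such that, for $1\le j\le k+1$,
$$\begin{cases}\|J^*y_j(J)-w_j\|<\eta\ \text{ and }\ \|y_j(J)\|<B&\text{if $j$ is not far},\\ \|y_j(J)\|>2B&\text{if $j$ is far}.\end{cases}$$
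Since the tuple is essential,
$$\limsup_N\mathbb P_N(\mathcal A_N(\eta,B))>0. \tag{3}$$

Let $\chi$ equal $1$ on $[0,B]$ and $0$ on $[2B,\infty[$, and be affine in between. For $H:\mathbb R^N\to\mathbb R^N$, put
$$f_H(y):=cy+\chi(\|y\|)H(y).$$
If $H$ has $\nu$-margin $\sigma$ and $\sup\|H\|\le\sigma B$, then $f_H\in\mathcal F(\nu,\kappa)$. The same holds with $\mu$ in place of $\nu$. Moreover, induction on $j$ gives the following.

> $(\ast)$ If $J\in\mathcal A_N(\eta,B)$ and $H(y_j(J))=Jh_j$ for every $j\le k$ that is not far, then $T_{f_H}(Jx)=y_{k+1}(J)$.

Take $B$ large, $\eta$ small, $J\in\mathcal A_N(\eta,B)$ and $H=J\tilde hJ^*$. Then $(\ast)$ applies, $f_H\in\mathcal F(\mu,\kappa)$ and $f_H(Jp)=0$. By $\mathrm{Quasi}(\mu,\theta)$ we get $\|y_{k+1}(J)-Jp\|\le\theta r$. As $B$ is arbitrarily large and $\eta$ arbitrarily small, the index $k+1$ is not far and
$$\|w_{k+1}-p\|\le\theta r. \tag{4}$$

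*Step 3: the polynomial.* The vectors $x$ and $h_j$ $(j\in E)$ form a basis of $L_k$. By (2), for each $z\in\mathbb C^k$ there is a unique real-linear map $K_z:L_k\to\mathbb C$ with
$$K_zx=1,\qquad K_zh_j=(z_j-c)K_zw_j\quad(j\in E).$$
By induction, $K_zw_j$ is multi-affine in $z_1,\dots,z_{j-1}$. Hence
$$R_r(z):=K_zw_{k+1}$$
is multi-affine. For $z=(c,\dots,c)$ we have $K_z=r^{-1}\langle\xi,\cdot\rangle$, so (4) gives
$$|R_r(c,\dots,c)|\le\theta. \tag{5}$$

To estimate $R_r(0)$, put $g=cI+h$. This map is $\kappa$-Lipschitz and vanishes at $p$. We construct a vector $n$, orthogonal to all $g(w_j)$ with $j\in E$, by starting from $n=p$ and treating the indices $j\in E$ in increasing order.

Before stage $j$, the vector $n$ is orthogonal to $g(p)$ and to $g(w_i)$ for the earlier $i\in E$. Therefore
$$|\langle n,g(w_j)\rangle|\le\kappa\|n\|\,d_j(w_j).$$
Also $\langle e_j,g(w_j)\rangle=\delta d_j(w_j)$, and $e_j$ is orthogonal to the earlier $g(w_i)$. So adding to $n$ a multiple of $e_j$ of norm at most $\kappa\|n\|/\delta$ achieves $n\perp g(w_j)$ and keeps the earlier relations.

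The final vector satisfies $\|n\|\le(1+\kappa/\delta)^k$ and $\langle n,x\rangle=\langle n,p\rangle=1$. Thus $K_0=\langle n,\cdot\rangle$ on $L_k$, and (4) gives
$$|R_r(0)-1|\le(1+\kappa/\delta)^k\theta r. \tag{6}$$

*Step 4: realizing two runs with one operator.* Fix $z$ in the interior of $D_\nu^k$. We show that $|R_r(z)|\le\Lambda$.

Extend $K_z$ by zero on $L_k^\perp$ to a map $K:V\to\mathbb C\subset V$, and put $G_\varepsilon:=\exp(\varepsilon(K-K^*))$. This transformation is orthogonal. For $u\in V_0$,
$$G_\varepsilon u=u+\varepsilon Ku+O(\varepsilon^2),\qquad\text{and}\qquad G_\varepsilon u=u\ \text{ if }Ku=0 .$$
Here and below, the implied constants do not depend on $\varepsilon$ or $N$.

Let $E'=\{j\in E:Kw_j\ne0\}$. For $j\in E'$, let $W_j$ be the linear map that vanishes on $V_0$ and multiplies by $z_j-c$ on $\mathbb C$. It is $\nu$-admissible and $W_jKw_j=Kh_j$. Lemma 3.3 gives a $\nu$-admissible map $\phi_j$ with bounded support that equals $0$ near $0$ and $Kh_j$ near $Kw_j$. Choose also a Lipschitz function $\zeta_j:V\to[0,1]$ with bounded support that equals $0$ near $0$ and $1$ near $Kw_j$.

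Let $\sigma$ be a common $\nu$-margin of $\tilde h$ and the $\phi_j$. Fix $B$ as in Step 2 with $\sigma B/2\ge\sup\|\tilde h\|+1$. For each small $\varepsilon>0$, (3) and Lemma 3.4 provide $N$ and $J,J'\in\mathcal A_N(\varepsilon^2,B)$ such that
$$\|J'-JG_\varepsilon\|\le\varepsilon^2,\qquad J'h_j=Jh_j\quad(j\in E\setminus E').$$
The second property holds because $Kh_j=0$ for $j\in E\setminus E'$. For every $j\le k+1$ that is not far, we obtain
$$J^*y_j(J)=w_j+O(\varepsilon^2),\qquad J^*y_j(J')=w_j+\varepsilon Kw_j+O(\varepsilon^2). \tag{7}$$

For $j\in E'$, put $b_j:=J'h_j-Jh_j-\varepsilon JKh_j$, so that $\|b_j\|=O(\varepsilon^2)$. Define
$$H(y):=J\Big[\tilde h(J^*y)+\varepsilon\sum_{j\in E'}\phi_j\Big(\frac{J^*y-w_j}{\varepsilon}\Big)\Big]+\sum_{j\in E'}\zeta_j\Big(\frac{J^*y-w_j}{\varepsilon}\Big)b_j .$$
For small $\varepsilon$, the rescaled maps $\phi_j$ have disjoint supports, lying in neighborhoods on which $\tilde h$ is constant. So the first term has margin $\sigma$. The second term is $O(\varepsilon)$-Lipschitz. Hence $H$ has margin $\sigma/2$ and $\sup\|H\|\le\sigma B/2$. It follows that $f_H\in\mathcal F(\nu,\kappa)$, and we still have $f_H(Jp)=0$.

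Let $j\in E$. For small $\varepsilon$, (7) gives $H(y_j(J))=Jh_j$ and
$$H(y_j(J'))=\begin{cases}Jh_j+\varepsilon JKh_j+b_j=J'h_j&\text{if }j\in E',\\ Jh_j=J'h_j&\text{if }j\in E\setminus E'.\end{cases}$$
Every other index $j\le k$ that is not far has $(w_j,h_j)=(w_i,h_i)$ for some $i\in E$, so the same identities hold for it. Thus $(\ast)$ applies to both $J$ and $J'$, with the same operator $f_H$. By (7) and $\mathrm{Lip}(\nu,\Lambda)$,
$$\varepsilon|R_r(z)|-O(\varepsilon^2)\le\|y_{k+1}(J')-y_{k+1}(J)\|\le\Lambda\|J'x-Jx\|\le\Lambda\varepsilon+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ proves the claim. By continuity, $|R_r|\le\Lambda$ on $D_\nu^k$.

*Step 5: conclusion.* The multi-affine polynomials bounded by $\Lambda$ on $D_\nu^k$ form a compact set. By (5) and (6), any limit point of $R_r$ as $r\to0$ has the required properties. $\square$

**Proof of Theorem 3.1.** Suppose that no such $N_0$ exists. A scheme that satisfies $\mathrm{Lip}(\mu,\Lambda)$ and fixes the zeros in $\mathbb B$ also satisfies $\mathrm{Quasi}(\mu,\Lambda)$. So Lemma 2.3 and Proposition 3.2, with $\nu=\mu$, give a multi-affine $R$ with $R(0)=1$ and $|R|\le\Lambda$ on $D_\mu^k$.

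Let $s=\mu+i\kappa q\in D_\mu$, so that $|s|=\kappa$. Every affine function $\ell:\mathbb C\to\mathbb C$ satisfies $(s-\bar s)\ell(0)=s\ell(\bar s)-\bar s\ell(s)$. Hence
$$\max\{|\ell(s)|,|\ell(\bar s)|\}\ge q|\ell(0)| .$$
Applying this to one variable after another, we find $z\in\{s,\bar s\}^k$ with $|R(z)|\ge q^k>\Lambda$, a contradiction.

The last assertion follows from
$$\|x-y-\mu\kappa^{-2}(f(x)-f(y))\|^2\le(1-2\mu^2/\kappa^2+\mu^2/\kappa^2)\|x-y\|^2.\qquad\square$$

## 4. Related problems

### 4.1. The split variational inequality problem

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex sets, let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $g:\mathcal H_2\to\mathcal H_2$. The split variational inequality problem [2,10] asks for $p\in\mathrm{VIP}(C,f)$ with $Ap\in\mathrm{VIP}(Q,g)$. We regard $A,C,Q,g$ as known, so a scheme may use them freely and only evaluations of $f$ are counted.

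**Corollary 4.1.** *Let $\dim\mathcal H_1=\infty$ and $0<\mu<\kappa$, and suppose that $C\cap A^{-1}(\mathrm{VIP}(Q,g))$ has an interior point. The following are equivalent:*

(a) *some $k$-evaluation scheme has the property that $T_f$ fixes the solution and is $\Lambda$-Lipschitz on $C$, for every $f\in\mathcal F(\mu,\kappa)$ for which the split problem is solvable;*

(b) $\Lambda\ge q^k$.

**Proof.** Take a ball $\mathbb B\subset C\cap A^{-1}(\mathrm{VIP}(Q,g))$. A zero of $f$ in $\mathbb B$ solves the split problem, so (a) implies (b) by Theorem 3.1. For the converse, use $T_f=(P_C(I-\mu\kappa^{-2}f))^k$. $\square$

### 4.2. Merely monotone operators

For the class $\mathcal F(0,\kappa)$ treated in [10], Proposition 3.2 measures how much expansion must accompany a given amount of progress.

**Theorem 4.2.** *Let $\dim\mathcal H=\infty$, $0<\mu<\kappa$ and $0\le\theta<1$. If a $k$-evaluation scheme satisfies $\mathrm{Lip}(0,\Lambda)$ and $\mathrm{Quasi}(\mu,\theta)$ on some $\mathbb B$, then*
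$$\Lambda^2\ge1+\frac{(1-\theta)^2}{(1+\mu^2/\kappa^2)^k-1}.$$
*In particular, if it satisfies $\mathrm{Lip}(0,\Lambda)$ and $\mathrm{Quasi}(\mu,1-\lambda\mu+o(\mu))$ as $\mu\to0$, where $\lambda>0$, then*
$$\Lambda^2\ge1+\frac{\lambda^2\kappa^2}{k}. \tag{8}$$

**Proof.** For $c\in\,]\mu,\kappa[$, Lemma 2.3 and Proposition 3.2 give a polynomial
$$R(z)=\sum_{M\subset\{1,\dots,k\}}a_M\prod_{j\in M}z_j,\qquad a_\emptyset=1.$$
Averaging $|R|^2$ over $\{i\kappa,-i\kappa\}^k\subset D_0^k$ yields $\sum_M|a_M|^2\kappa^{2|M|}\le\Lambda^2$. By the Cauchy–Schwarz inequality,
$$(1-\theta)^2\le|R(c,\dots,c)-1|^2\le(\Lambda^2-1)\big((1+c^2/\kappa^2)^k-1\big).$$
Let $c\downarrow\mu$. For (8), let $\mu\to0$ afterwards. $\square$

For $\lambda\kappa<1$ and $k=2n$, the order of (8) is sharp. By Lemma 2.4, the quasi-nonexpansive operator $(S_{\lambda/n})^n$ satisfies the hypotheses with $\Lambda^2\le\exp(10\lambda^2\kappa^2/k)$.

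### 4.3. Spaces of fixed finite dimension

The assumption on the dimension in Theorem 3.1 cannot be dropped. In low dimension, nearby points can share their evaluations by rounding to a grid.

**Proposition 4.3.** *Let $0<\mu<\kappa$ and $N,n\ge1$. On $\mathbb R^N$ there is a scheme with $1+4(N+1)n$ evaluations such that, for every $f\in\mathcal F(\mu,\kappa)$, the operator $T_f$ fixes the zero of $f$ and has Lipschitz constant at most*
$$21N\,\frac\kappa\mu\Big(1-\frac{3\mu}{7\kappa}\Big)^{n/2}.$$

**Proof.** Let $p$ be the zero of $f$, and put $\Phi=(S_{1/(2\kappa)})^n$ and $\varepsilon=(1-3\mu/(7\kappa))^{n/2}$. By (1), $\|\Phi y-p\|\le\varepsilon\|y-p\|$.

For $l\in\mathbb Z$, let $\Phi_l$ be the piecewise affine interpolant of $\Phi$ on the Freudenthal triangulation [4] with vertex set $2^l\mathbb Z^N$. In each simplex, consecutive vertices differ by $2^l$ times distinct coordinate vectors. The function $s(x)=\|f(x)\|/\kappa$ is $1$-Lipschitz and satisfies $(\mu/\kappa)\|x-p\|\le s(x)\le\|x-p\|$. Put $T_fx=x$ if $s(x)=0$, and otherwise
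$$T_fx:=\sum_{l\in\mathbb Z}\max\{0,1-|l-\log_2s(x)|\}\,\Phi_lx .$$
The weights sum to one and at most two are nonzero, which gives the stated number of evaluations.

For a nonzero weight, $s(x)/2<2^l<2s(x)$. So the vertices $v$ of the simplex containing $x$ satisfy
$$\|\Phi v-p\|\le\eta:=3\sqrt N\,\varepsilon\|x-p\|.$$
Hence $\|\Phi_lx-p\|\le\eta$ and $\|D\Phi_l(x)\|\le4\sqrt N\eta/s(x)$. Differentiating $T_f-p$, we find almost everywhere
$$\|DT_f(x)\|\le\frac{4\sqrt N\eta}{s(x)}+\frac{2\eta}{s(x)\log2}\le21N\varepsilon\frac\kappa\mu .$$
Since $T_f$ is locally Lipschitz away from $p$ and continuous at $p$, the claim follows. $\square$

Thus $O\big(N(\kappa/\mu)\log(2N\kappa/\mu)\big)$ evaluations suffice for a contraction with coefficient $1/2$ on $\mathbb R^N$. For fixed $N$ and large $\kappa/\mu$, this is far fewer than in infinite dimensions.

**Remark 4.4.**

(1) The operators constructed in the proof of Proposition 3.2 equal $cI$ plus a constant near every evaluation point and near their zero. Mollification makes them smooth and preserves this property. So Theorems 3.1 and 4.2 remain true for smooth $f$ when each evaluation also returns derivatives of $f$. Compare [8] for the corresponding phenomenon for convergence rates.

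(2) Our argument gives no explicit value of $N_0$, and we have not treated randomized schemes.
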